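\documentclass[preprint,12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath,bm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\cc}{\mathtt{c}}
\newcommand{\zero}{\mathbf{0}}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Out}{Out}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{ex}{Example}

\begin{document}

\begin{frontmatter}

\title{Undecidability of the probability of an expression: \\ A direct proof from the halting problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In symbolic regression, probabilistic context-free grammars generate algebraic expressions with free constants. Primožič, Todorovski and Petković proved that no algorithm calculates the probability with which a given grammar generates a given expression. Their proof invokes Richardson's theorem, which rests on the undecidability of exponential Diophantine equations. We give a short proof that needs neither result. A single free constant stores the entire run of a Turing machine, and one explicit formula checks the run. Like the original proof, ours uses grammars with two rules and also excludes approximation with an error below $1/4$.
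\end{abstract}

\end{frontmatter}

\section{Introduction}

A grammar describes a language by finitely many rewriting rules, and probabilities on the rules turn it into a random generator of strings. Symbolic regression uses such generators to propose formulas, whose free constants are then fitted to data~\cite{brence}. Two formulas that yield the same family of functions as their constants vary are the same candidate model. The quantity of interest is therefore the total probability of a class of equivalent strings, called an expression.

Primožič, Todorovski and Petković~\cite[Theorem~4.2]{ptp} showed that this probability cannot be calculated in general. Their argument is brief because its difficulty lies in Richardson's theorem~\cite{richardson}, by which one cannot decide whether an elementary function vanishes identically. Richardson starts from the Davis--Putnam--Robinson theorem on exponential Diophantine equations~\cite{dpr} and passes from integers to reals by analytic estimates. Later treatments start from Hilbert's tenth problem~\cite{poonen}, as does a recent result on identities between arithmetic terms~\cite{istrate}. All these routes have to express ``every step of the computation is correct'' by an equation with a fixed number of unknowns. Even the short argument of Jones and Matiyasevich~\cite{jm} needs digit masks and the parity of binomial coefficients to do so.

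The aim of this article is to prove the theorem without that step. We observe that the definition of an expression already provides two quantifiers: one can ask whether \emph{there is} a value of a constant for which a formula is nonzero at \emph{all} values of the variables. The constant can thus guess a computation while the variables range over its steps. The resulting proof assumes only that the halting problem is undecidable. It keeps the two-rule grammar of~\cite{ptp} and uses classical encodings, which we credit where they appear. Our contribution is to combine these encodings through the free constants.

Sections~2 and~3 recall the definitions of probabilistic grammars and of expressions. Section~4 contains the complete proof, followed by a note on the strings it uses, and Section~5 concludes. The appendix, which the main proof does not need, gives a variant with continuous functions of one variable.

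\section{Probabilistic context-free grammars}

We use the notation of~\cite{ptp} and write $\N_0 = \{0, 1, 2, \dotsc\}$.

\begin{definition}
A \emph{context-free grammar} $G = (N, T, S, R)$ consists of disjoint finite sets of non-terminals $N$ and terminals $T$, a start symbol $S \in N$, and a finite set $R$ of rules $A \to \alpha$ with $A \in N$ and $\alpha \in (N \cup T)^*$. Its \emph{language} $L(G)$ consists of the strings of terminals obtainable from $S$ by repeated rewriting. In a \emph{probabilistic context-free grammar (PCFG)}, each rule carries a probability, written $A \to \alpha\ [p]$, and the rules of each non-terminal have total probability $1$.
\end{definition}

\noindent The probability $P(w)$ of a string $w$ is obtained by multiplying the probabilities of the rules applied in a parse tree of $w$ and summing over all its parse trees. We only need the simplest case: for distinct strings of terminals $u$ and $v$, the grammar
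\begin{equation}
\label{eq:grammar}
S \to u\ [1/2] \;\mid\; v\ [1/2]
\end{equation}
has the language $\{u, v\}$, and $P(u) = P(v) = 1/2$.

\section{Expression-generating grammars}

A grammar is \emph{expression-generating} if each of its strings has a unique reading as a mathematical formula. Our formulas are built from variables, the free-constant symbol $\cc$, rational numbers, $\pi$ and $\ln 2$, using the four arithmetic operations, $\sin$, $\exp$ and the absolute value. All of these are admitted in~\cite{ptp}. Variables and free constants range over $\R$.

\begin{definition}[{\cite[Definition~3.1]{ptp}}]
\label{def:expression}
Assign a real value to each occurrence of $\cc$ in a string $w$, independently of the other occurrences. The result is a function of the variables, taken on the largest domain on which the formula is defined. Let $\Phi(w)$ be the set of all functions obtained in this way. We write $w \sim v$ if $\Phi(w) = \Phi(v)$. The \emph{expression} $[w]$ is the class $\{v \in L(G) \mid v \sim w\}$.
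\end{definition}

\noindent We denote by $\zero$ the function that is defined and equal to zero everywhere. The next example shows the mechanism of our proof on a small scale.

\begin{ex}
Let $u = 0/(\sin x + \cc)$. If the constant lies in $[-1, 1]$, the denominator has zeros, and the function is undefined at those points. Any other value gives $\zero$. Thus, $\zero \in \Phi(u)$ records the fact that, for some value of the constant, the denominator is nonzero for all $x$.
\end{ex}

\section{Probability of generating an expression}

The problem is to calculate, from an expression-generating PCFG $G$ and a string $w \in L(G)$, the number
$$
P([w]) = \sum_{v \in [w]} P(v).
$$

\subsection{Undecidability for an arbitrary grammar}

We consider deterministic Turing machines with one two-way infinite tape. States and tape symbols are numbered within $\{0, \dotsc, k-1\}$ for some $k \geq 2$, and the symbol $0$ is the blank. A machine starts in state $0$ on the blank tape and halts when no instruction applies. The only result we use without proof is the following; see, e.g.,~\cite{minsky}.

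\begin{thm}[Halting problem]
\label{thm:halting}
No algorithm decides whether a given Turing machine halts.
\end{thm}

We first restate halting as the existence of a finite set of integers. Reading a tape as two integers is standard~\cite{minsky}. Describing a run by conditions on one set of integers follows Downey~\cite{downey}; see also~\cite{horbach}.

\begin{lemma}
\label{lem:machine}
From a Turing machine $M$, one can compute integer polynomials $a_1, b_1, \dotsc, a_m, b_m$ in three variables, such that $M$ halts if and only if some finite set $K \subseteq \N_0$ satisfies
\begin{equation}
\label{eq:closed}
0 \in K, \qquad a_r(\bm{x}) \notin K \ \text{ or } \ b_r(\bm{x}) \in K \quad \text{for all $r$ and all $\bm{x} \in \N_0^3$}.
\end{equation}
\end{lemma}

\begin{proof}
Describe a machine that is in state $q$ at time $n$ by the triple $(kn + q, \ell, \ell')$. The base-$k$ digits of $\ell$ list the cells to the left of the head, and those of $\ell'$ list the scanned cell and the cells to its right. In both numbers, the least significant digit is the one nearest to the head. The initial triple is $(0,0,0)$.

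An instruction that reads $j$ in state $q$, writes $j'$ and enters state $q'$ performs exactly the steps
\begin{align*}
(kx + q,\ y,\ kz + j) &\mapsto (kx + k + q',\ ky + j',\ z) && \text{(right move)}, \\
(kx + q,\ ky + i,\ kz + j) &\mapsto (kx + k + q',\ y,\ k^2 z + kj' + i) && \text{(left move)},
\end{align*}
where $\bm{x} = (x, y, z) \in \N_0^3$, and a left move has one such line for each digit $i$. The polynomial
$$
J(x, y, z) = (x + y + z)^3 + (x + y)^2 + x
$$
is injective on $\N_0^3$: the integer part of its cube root is $x + y + z$, the integer part of the square root of the remainder is $x + y$, and what is left is $x$. List the lines of all the instructions, and let $a_r$ and $b_r$ be $J$ applied to the left and the right side of the $r$-th line.

Condition~\eqref{eq:closed} says that $K$ contains the code of the initial triple and is closed under the steps of $M$. The smallest such set consists of the codes of the triples in the run of $M$. These triples are distinct, since they record the time, so this set is finite exactly when $M$ halts.
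\end{proof}

Next, we store a finite set in one number. This is a form of the familiar example showing that sinusoids have infinite Vapnik--Chervonenkis dimension, attributed to Levin and Denker in~\cite{burges}. A different coding of finite sets by the sine is used to prove undecidability in~\cite{blanchard}. Put
$$
s(t, n) = \cos(\pi t / 4^n).
$$

\begin{lemma}
\label{lem:cosine}
Let $K \subseteq \N_0$ be finite and $c = \sum_{j \in K} 4^j$. Then $s(c, n) < 0$ for $n \in K$, and $s(c, n) > 0$ for $n \in \N_0 \setminus K$.
\end{lemma}

\begin{proof}
In $c / 4^n$, the terms with $j > n$ are even integers, and those with $j < n$ sum to some $\delta \in [0, 1/3)$. Hence, $s(c, n)$ equals $-\cos \pi\delta$ if $n \in K$ and $\cos \pi\delta$ otherwise.
\end{proof}

We can now prove the theorem of~\cite{ptp}.

\begin{thm}
\label{thm:main}
No algorithm calculates $P([w])$ from an expression-generating PCFG $G$ and a string $w \in L(G)$. This holds even if $G$ has only two rules and any error smaller than $1/4$ is allowed.
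\end{thm}

\begin{proof}
Given a machine $M$, take the polynomials from Lemma~\ref{lem:machine}. We use four variables $t, x, y, z$ and the abbreviations
$$
\In(n) = |s(t, n)| - s(t, n), \qquad \Out(n) = |s(t, n)| + s(t, n).
$$
Both are nonnegative. The first is positive exactly when $s(t, n) < 0$, and the second exactly when $s(t, n) > 0$. Let $h$ be the string
\begin{equation}
\label{eq:h}
|t - \cc| + |\sin \pi x| + |\sin \pi y| + |\sin \pi z| + \In(0) \prod_{r=1}^m \bigl(\Out(a_r) + \In(b_r)\bigr),
\end{equation}
where $a_r$ and $b_r$ are evaluated at $(|x|, |y|, |z|)$. It can be written out in the allowed symbols, since $\cos \theta = \sin(\theta + \pi/2)$ and $4^n = \exp(2n \ln 2)$. The symbol $\cc$ occurs in $h$ only once, and giving it the value $c$ yields a function $h_c \colon \R^4 \to [0, \infty)$.

We claim that \emph{$M$ halts if and only if some $h_c$ has no zero}. The first four terms of~\eqref{eq:h} vanish together exactly when $t = c$ and $x, y, z$ are integers. Thus, $h_c$ has no zero if and only if the last term is positive at all such points, that is,
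\begin{equation}
\label{eq:signs}
s(c, 0) < 0, \qquad s(c, a_r(\bm{x})) > 0 \ \text{ or } \ s(c, b_r(\bm{x})) < 0
\end{equation}
for all $r$ and all $\bm{x} \in \N_0^3$. If $M$ halts, Lemma~\ref{lem:cosine} turns a finite set satisfying~\eqref{eq:closed} into a number $c$ satisfying~\eqref{eq:signs}. Conversely, if a real number $c$ satisfies~\eqref{eq:signs}, then $K = \{n \in \N_0 \mid s(c, n) < 0\}$ satisfies~\eqref{eq:closed}. This set is finite, because $s(c, n) \to 1$ as $n \to \infty$, so $M$ halts. The claim follows.

Now consider the strings
$$
u = 0/(h) \qquad \text{and} \qquad v = 0/(h + |\cc|).
$$
When the additional constant in $v$ is zero, we obtain exactly the functions in $\Phi(u)$. When it is nonzero, the denominator is positive and we obtain $\zero$. Hence, $\Phi(v) = \Phi(u) \cup \{\zero\}$, and
$$
u \sim v \iff \zero \in \Phi(u) \iff \text{some $h_c$ has no zero} \iff \text{$M$ halts}.
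$$
The grammar~\eqref{eq:grammar} with these two strings can be computed from $M$. It has $P([u]) = 1$ if $M$ halts and $P([u]) = 1/2$ otherwise. Given $P([u])$ with an error smaller than $1/4$, a comparison with $3/4$ would decide whether $M$ halts, contrary to Theorem~\ref{thm:halting}.
\end{proof}

\subsection{A note on the strings used in the proof}

The proof remains valid if the free constants range over any set between $\N_0$ and $\R$, since Lemma~\ref{lem:cosine} produces a nonnegative integer. The strings $u$ and $v$ have four variables and are told apart by the domains of their functions, as Definition~\ref{def:expression} allows. Neither feature is essential, as we show in~\ref{app:continuous}.

\begin{prop}
\label{prop:continuous}
Theorem~\ref{thm:main} also holds for grammars whose strings have one variable and represent only continuous functions defined on all of $\R$.
\end{prop}

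\noindent The free constants, however, are essential to our method. Richardson's theorem supplies undecidable instances without them. The theorem of~\cite{ptp} does not require such instances, and we do not reprove Richardson's theorem.

\section{Conclusion}

We have derived the undecidability of the probability of an expression directly from the halting problem. The run of a machine is a finite set of integers, this set is stored in the digits of a free constant, and formula~\eqref{eq:h} checks every step. No theory of Diophantine equations is involved.

Two questions remain. The first is whether an equally short reduction exists for two-rule grammars without free constants. The second, raised in~\cite{ptp}, is whether the probability can be calculated for the grammar of all formulas built from variables and free constants by the four arithmetic operations. Our reduction uses the sine and does not apply to that grammar.

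\appendix

\section{Continuous functions of one variable}
\label{app:continuous}

\begin{proof}[Proof of Proposition~\ref{prop:continuous}]
We keep the string $h$ from~\eqref{eq:h} and replace $u$ and $v$.

First, we show that if $h_c$ has no zero, then $\inf h_c > 0$. For $|t - c| \geq 1$, we have $h_c \geq 1$, so let $|t - c| \leq 1$. By construction, $a_r(|x|, |y|, |z|) \geq (|x| + |y| + |z|)^3$. Hence, there is a $\rho$, independent of $t$, such that $\Out(a_r) \geq 1$ for all $r$ whenever $|x| + |y| + |z| \geq \rho$. At such points, $h_c \geq |t - c| + \In(0)$. This bound is a continuous function of $t$ alone, and it has no zero because $s(c, 0) < 0$. It therefore has a positive minimum on $[c - 1, c + 1]$. The remaining points lie in a compact set, on which $h_c$ is continuous and positive.

Consequently, $M$ halts if and only if $\lambda h_c \geq 1$ everywhere for some $\lambda$ and $c$. Equivalently, $\Phi(g)$ contains a nonnegative function, where $g = \cc \cdot (h) - 1$. Put
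$$
d = |g| - (g), \qquad u' = \exp(\cc) \cdot (d), \qquad v' = |\cc| \cdot (d).
$$
The set $\Phi(d) = \{|f_1| - f_2 \mid f_1, f_2 \in \Phi(g)\}$ contains $\zero$ exactly when $\Phi(g)$ contains a nonnegative function. The set $\Phi(u')$ consists of the positive multiples of the members of $\Phi(d)$, and $\Phi(v') = \Phi(u') \cup \{\zero\}$. Thus, $u' \sim v'$ if and only if $M$ halts. All the functions involved are continuous on $\R^4$.

To pass to one variable, we borrow Richardson's device of a dense curve~\cite{richardson}. Substitute $\gamma_j(\xi) = \xi \sin(e^{j\xi})$, $j = 1, \dotsc, 4$, for the four variables. If $\gamma = (\gamma_1, \dotsc, \gamma_4)$ has a dense image in $\R^4$, then $f \mapsto f \circ \gamma$ is injective on continuous functions. The new strings are then equivalent exactly when $u' \sim v'$, and the grammar~\eqref{eq:grammar} completes the proof as before.

To verify density, fix $p \in \R^4$, take a large $X > \max_j |p_j|$ and put $\xi_0 = X$. For $j = 1, \dotsc, 4$ in turn, $e^{j\xi}$ increases by at least $2\pi$ on the interval $[\xi_{j-1}, \xi_{j-1} + 2\pi e^{-jX}]$. By the intermediate value theorem, this interval contains a point $\xi_j$ with $\gamma_j(\xi_j) = p_j$. All these points lie in $[X, X + 1]$, where $|\gamma_j'| = \bigO(X e^{jX})$. Since $\xi_4 - \xi_j = \bigO(e^{-(j+1)X})$, we get $\gamma_j(\xi_4) = p_j + \bigO(X e^{-X})$ for each $j$. Hence, $\gamma(\xi_4) \to p$ as $X \to \infty$.
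\end{proof}

\end{document}
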